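# Proximity Operator of a Sum of Graph Penalties: A Proof by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pustelnik and Condat proved that $\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g$ when $g$ is a sum of support functions of the differences along the edges of a finite graph, and $h$ applies the same proper, lower semicontinuous, convex function at every vertex. Their proof needs a multiplier on each edge, supplied by the subdifferential sum rule. This note proves the full statement, hard constraints included, by translating a competitor and applying the triangle inequality. No subgradient of $g$ is used. The same lines allow $h$ to be any permutation-invariant, proper, lower semicontinuous, convex function, and show that $\operatorname{prox}_h$ maps $\varepsilon$-solutions of the proximal problem for $g$ to $\varepsilon$-solutions of the one for $g+h$.**

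***Index Terms*—Proximity operator, support function, total variation, isotonic regression, comonotonicity.**

## I. Introduction

Proximity operators – Many methods of nonsmooth convex optimization access a function through its proximity operator. Let $\Gamma_0(\mathcal H)$ be the class of proper, lower semicontinuous, convex functions on a real Hilbert space $\mathcal H$. For $f\in\Gamma_0(\mathcal H)$, the function $f+\frac12\|\cdot-y\|^2$ has exactly one minimizer, denoted by $\operatorname{prox}_f(y)$ [2]. Two penalties $g$ and $h$ can be handled in a single step when

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g. \tag{1}$$

Known cases – Identity (1) was obtained for bounded isotonic regression in [3] and for the fused lasso in [4]. Bach [5] extended the latter case to Lovász extensions $g$ of submodular functions, with $h$ an $\ell_1$-norm. Yu [6] gave the sufficient condition

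$$(\forall z\in\mathcal H)\qquad \partial g(z)\subset\partial g(\operatorname{prox}_h(z)), \tag{2}$$

and verified it when $g$ is a weighted total variation on a graph and $h$ is permutation invariant; see also [7], [8]. Pustelnik and Condat [1, Proposition II.2] allowed an arbitrary support function on each edge, possibly with infinite values, for $h$ separable with identical terms.

Known proofs – The closest arguments, and the shortest known to us, are those of [1] and [6]. Both decompose a subgradient of $g$ into one term per edge, check the inclusion (2) edge by edge, and reassemble the terms. They are brief because the existence of the decomposition is taken from subdifferential calculus.

Contribution – We give a proof that needs no such decomposition. Write $z=\operatorname{prox}_g(y)$ as $x+r$, with $x=\operatorname{prox}_h(z)$. To compare $x$ with a competitor $w$ in the problem for $g+h$, we compare $x+r$ with $w+r$ in the problem for $g$. For the penalties of [1], this works because $g(w+r)\le g(w)+g(r)$, with equality at $w=x$.

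The ingredients are classical. The equality is an instance of comonotone additivity, familiar from the Choquet integral [9]. Comonotonicity comes from exchanging two coordinates, as in the rearrangement inequality [10], and the relevance of permutation invariance to (1) was observed in [6]. The contribution is the translation argument, which we have not seen used for this identity.

Section II states the result, Section III compares the proofs, and Section IV treats inexact evaluations. The proof is in Appendix V.

## II. Result

Let $\Omega$ be a finite set of vertices and $\Upsilon\subset\Omega^2$ a set of edges. The space $\mathcal H=\mathbb R^\Omega$ carries the usual inner product.

**Assumption II.1** *(i) The function $h\in\Gamma_0(\mathcal H)$ is unchanged when any two entries of its argument are exchanged.*

*(ii) There are nonempty closed intervals $C_{m,m'}\subset\mathbb R$, possibly unbounded, such that*

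$$(\forall x\in\mathcal H)\qquad g(x)=\sum_{(m,m')\in\Upsilon}\sigma_{C_{m,m'}}(x_{m'}-x_m), \tag{3}$$

*where $\sigma_C(t)=\sup_{p\in C}pt$.*

Item (ii) is the hypothesis of [1] on $g$. Item (i) includes the hypothesis of [1] on $h$, namely $h(x)=\sum_{n\in\Omega}h_0(x_n)$ with $h_0\in\Gamma_0(\mathbb R)$.

Each $\sigma_C$ is a supremum of linear functions and vanishes at $0$, so $g\in\Gamma_0(\mathcal H)$. Moreover, in $]-\infty,+\infty]$,

$$\sigma_C(s+t)\le\sigma_C(s)+\sigma_C(t),\quad\text{with equality if } st\ge0. \tag{4}$$

Indeed, the supremum of a sum is at most the sum of the suprema, and $\sigma_C(t)$ equals $t\sup C$ for $t>0$ and $t\inf C$ for $t<0$.

**Proposition II.2** *If Assumption II.1 is satisfied, then $g+h\in\Gamma_0(\mathcal H)$ and*

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g.$$

## III. Interest of the Direct Argument

With $z=\operatorname{prox}_g(y)$, the proof in [1] starts from multipliers $u_{m,m'}\in\partial\sigma_{C_{m,m'}}(z_{m'}-z_m)$ such that

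$$(\forall n\in\Omega)\qquad y_n-z_n=\sum_{m:(m,n)\in\Upsilon}u_{m,n}-\sum_{m':(n,m')\in\Upsilon}u_{n,m'}. \tag{5}$$

Their existence is the nontrivial direction of the sum and chain rules [11, Theorems 23.8 and 23.9], which rests on separation or linear programming duality. That proof then computes $\partial\sigma_C$ at negative, zero and positive arguments, and uses the monotonicity of $\operatorname{prox}_{h_0}$ to show in each case that the multiplier remains admissible.

Appendix V dispenses with the existence theorem, the multipliers and the computation of $\partial\sigma_C$. It uses only (4), the first-order condition for $\operatorname{prox}_h$, and the expansion of a square. Two examples show what is involved in the step that has been removed.

**Example III.1** *(Order constraints.) If every interval is $[0,+\infty[$, then $g$ is the indicator function of the cone defined by $x_{m'}\le x_m$ for $(m,m')\in\Upsilon$. A chain, with $h_0$ the indicator function of $[0,1]$, gives the projection used for depth estimation in [1].*

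Here the solvability of (5) is an instance of Farkas' lemma. With two opposite edges, the domains of the corresponding terms of $g$ have disjoint relative interiors, so the usual qualification condition fails and the polyhedral form of the sum rule is called for. In Appendix V, infinite values cost one observation: the term that is cancelled is finite.

**Example III.2** *(Infinite graphs.) Let $\Omega$ be countable and $\mathcal H=\ell^2(\Omega)$. Keep Assumption II.1, and suppose in addition that every $C_{m,m'}$ contains $0$. Then the conclusion of Proposition II.2 holds.*

Indeed, the terms of (3) are now nonnegative. Hence $g$, the supremum of its finite partial sums, belongs to $\Gamma_0(\mathcal H)$, and (4) can still be summed over the edges. Appendix V then applies word for word.

In this setting, (5) may have no solution. Take $\Omega=\mathbb Z$, with edges $(n,n+1)$ and intervals $[0,+\infty[$. The only nonincreasing element of $\ell^2(\mathbb Z)$ is $0$, so $z=0$ and the multipliers must be nonnegative. If $y_n=1/n$ for $n\ge1$ and $y_n=0$ otherwise, then (5) forces $u_{0,1}\ge\sum_{n=1}^N1/n$ for every $N$, which is impossible. Although (1) is trivial in this instance, it shows that the present argument does not depend on the existence of multipliers.

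## IV. Application to Inexact Evaluation

On a general graph, $\operatorname{prox}_g$ is often approximated by an iterative method. The proof uses only the objective value of $z$, so it also controls the effect of this approximation.

**Proposition IV.1** *Suppose that Assumption II.1 is satisfied. Let $y\in\mathcal H$, $\varepsilon\in[0,+\infty[$ and $G=g+\frac12\|\cdot-y\|^2$. Then, for every $z\in\mathcal H$,*

$$G(z)\le\min G+\varepsilon\quad\Longrightarrow\quad (G+h)(\operatorname{prox}_h(z))\le\min\,(G+h)+\varepsilon.$$

For instance, soft-thresholding an $\varepsilon$-optimal solution of total variation denoising on a graph gives an $\varepsilon$-optimal solution of the corresponding fused lasso problem. The proof is at the end of Appendix V.

## V. Appendix – Proof of Proposition II.2

Fix $y\in\mathcal H$ and set

$$G=g+\tfrac12\|\cdot-y\|^2,\qquad z=\operatorname{prox}_g(y),\qquad x=\operatorname{prox}_h(z),\qquad r=z-x.$$

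The values $g(z)$ and $h(x)$ are finite, and the first-order condition¹ for $x$ reads

$$(\forall w\in\mathcal H)\qquad\langle r,w-x\rangle\le h(w)-h(x). \tag{6}$$

Take for $w$ the vector $x$ with entries $m$ and $m'$ exchanged. The right-hand side vanishes, which leaves $(x_{m'}-x_m)(r_{m'}-r_m)\ge0$. Summing (4) over the edges therefore gives

$$(\forall w\in\mathcal H)\qquad g(w+r)\le g(w)+g(r),\quad\text{with equality at }w=x. \tag{7}$$

In particular $g(x)+g(r)=g(z)$, so $g(x)$ and $g(r)$ are finite. Thus $g+h$ is proper and belongs to $\Gamma_0(\mathcal H)$.

Let $w\in\mathcal H$. Since $z$ minimizes $G$, we have $G(x+r)\le G(w+r)$. By (7),

$$g(x)+g(r)+\tfrac12\|x-y+r\|^2\le g(w)+g(r)+\tfrac12\|w-y+r\|^2. \tag{8}$$

Cancel $g(r)$, expand the squares, and apply (6):

$$G(x)\le G(w)+\langle r,w-x\rangle\le G(w)+h(w)-h(x). \tag{9}$$

Hence $x$ minimizes $G+h$, that is, $x=\operatorname{prox}_{g+h}(y)$. ∎

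*Proof of Proposition IV.1.* Start instead from any $z$ with $G(z)\le\min G+\varepsilon$. Then $g(z)$ is finite, and (6) and (7) hold as before. Since $G(x+r)\le G(w+r)+\varepsilon$, the upper bounds in (8) and (9) each increase by $\varepsilon$. ∎

¹ This is [2, Proposition 12.26]. For completeness, let $h(w)$ be finite and $t\in\,]0,1]$. Comparing $x$ with $x+t(w-x)$ in the definition of $\operatorname{prox}_h(z)$ and using the convexity of $h$ gives $0\le t\,(h(w)-h(x))-t\langle r,w-x\rangle+\frac{t^2}{2}\|w-x\|^2$. Divide by $t$ and let $t\to0$.
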